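# When can a Bayesian knowledge base be completed? Exact criteria and the hardness of coming close

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Bayesian knowledge base (BKB) is a set of weighted "if-then" rules, possibly cyclic, that is acquired one rule at a time. Santos, Santos and Shimony asked when a partial BKB can be completed by adding rules, and gave a necessary condition. We answer this question for fixed variables and values, in three senses of completion. Every complete assignment can be given an inference exactly when the BKB has no deadlock, a coNP-complete property. The mass of the complete inferences can be raised to 1 exactly when an explicit game is won, a PSPACE-complete property. Our main result is that approximate completion is NEXP-complete. For each fixed $0<\varepsilon<1/2$, it is NEXP-hard even to distinguish attainable mass at least $1-\varepsilon$ from attainable mass at most $\varepsilon$. This holds for stable BKBs with binary variables and at most two antecedent literals per rule, and it rules out every NP or coNP criterion unconditionally. We also show that in every BKB the missing mass sharply bounds the discrepancy between rule weights and conditional probabilities, when each rule is counted in proportion to the mass of its antecedent.

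*Keywords:* Bayesian knowledge bases; Knowledge acquisition; Completion; Probabilistic semantics; Computational complexity

## 1. Introduction

A probabilistic knowledge base spends most of its life unfinished. Its engineer therefore needs two assurances. The numbers entered so far should mean what the expert intended, and the rules entered so far should not make it impossible to finish.

For a Bayesian network, an acyclic graph provides both, since the missing rows of its tables can be filled in freely. Bayesian knowledge bases (BKBs) [12] are more permissive. A rule concerns a single value of a variable, different values may have different antecedents, and dependencies may be cyclic.

Santos, Santos and Shimony [13] studied both assurances for BKBs. They proved that rule weights are conditional probabilities when the BKB is *stable*, *assignment complete* (every complete assignment has an inference) and *probabilistically complete* (these inferences have total mass 1). They then asked which partial BKBs can be completed by adding rules. They showed that a condition called weak stability is necessary, and that testing it is coNP-complete.

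Related work addresses other questions. Rosen et al. [10] prove that consistency of a given BKB is NP-hard, and develop sampling methods. Gaps in a BKB are treated from the validation side in [11]. Incomplete Bayesian networks are completed by maximum entropy in [14], and semantics for cyclic networks with full tables are compared in [4]. We know of no earlier characterization of completable BKBs, and of no result on how nearly a BKB can be completed.

Our goal is to settle the completion problem. Write $Z(B)$ for the mass of the complete inferences of $B$. Write $Z^*(B)$ for the largest mass attainable by adding rules over the same variables and values. We obtain the following.

- **Semantics.** In any BKB, the missing mass $1-Z(B)$ bounds the total error of the rules for each variable, where errors are weighted by antecedent mass (Theorem 3.2). Thus $Z(B)=1$ alone makes the weights conditional probabilities. By contrast, the hypotheses of [13] force the variable graph to be acyclic (Proposition 3.4).
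- **Assignment completion** is possible exactly when $B$ has no deadlock. This is coNP-complete (Theorems 3.6 and 3.7).
- **Probabilistic completion**, that is, $Z^*(B)=1$, is possible exactly when a game on partial assignments is won. This is PSPACE-complete (Theorems 3.8 and 3.10).
- **Approximate completion** is NEXP-complete. It is NEXP-hard to distinguish $Z^*(B)\ge1-\varepsilon$ from $Z^*(B)\le\varepsilon$, even for stable BKBs over binary variables (Theorem 3.15).

The last result comes from the ability of BKBs to specify values separately. If rules are acquired in whole table rows, the problem lies in PSPACE (Proposition 3.11). With separate values, an arbitrarily small risk of getting stuck can force the missing rules to act like provers who cannot communicate.

Section 2 fixes the definitions. Section 3 proves the results in the order above.

## 2. Bayesian knowledge bases

We use the model of [13] in a condensed notation. A finite set of random variables (rvs) is given, each with a listed finite set of at least two values. A *literal* has the form $A=a$. A set of literals is *consistent*, and is called a *context*, if it gives each rv at most one value. A *world* is a context that assigns every rv.

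**Definition 2.1.** A *rule* $R$ *for* $A$ has a consequent $\mathrm{con}(R)$ of the form $A=a$, an antecedent $\mathrm{ant}(R)$, which is a context not assigning $A$, and a weight $P(R)\in[0,1]$. It is *enabled* at a context $T$ if $\mathrm{ant}(R)\subseteq T$.

**Definition 2.2.** A *BKB* is a finite set of rules such that:

- (B1) distinct rules with the same consequent have mutually inconsistent antecedents;
- (B2) at every context, the enabled rules for any one rv have total weight at most 1.

Pairwise consistent contexts are jointly consistent, so this is equivalent to Definition 2.4 of [13].

**Definition 2.3.** An *inference* is a set $I$ of rules for distinct rvs that can be ordered so that every antecedent consists of consequents of earlier rules. Its set of consequents is $V(I)$, and $P(I)=\prod_{R\in I}P(R)$. It is *complete* if $V(I)$ is a world.

By (B1), $V(I)$ determines $I$. An inference is *minimal* for a context $T$ if $T\subseteq V(I)$ and no proper subinference has this property. An inference with $T\subseteq V(I)$ contains exactly one that is minimal for $T$, found by tracing antecedents back from $T$.

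**Notation.** The *mass* $m(T)$ is the sum of $P(I)$ over the inferences minimal for $T$. This is the sum by which [13] evaluates $T$. The sum of $P(I)$ over the complete inferences is $Z(B)$. We abbreviate $\mathrm{ant}(R)\cup\{\mathrm{con}(R)\}$ to $V(R)$. The *rv graph* has an arc $C\to A$ whenever $C$ occurs in the antecedent of a rule for $A$.

**Definition 2.4.** $B$ is *assignment complete* if every world is $V(I)$ for some inference $I$, and *probabilistically complete* if $Z(B)=1$. A distribution $p$ on worlds is *consistent with* $B$ if $p(V(I))=P(I)$ for all complete inferences $I$.

**Definition 2.5.** $B$ is *stable* if it has no rules $R_1,\dots,R_n$ such that $\mathrm{con}(R_i)\in\mathrm{ant}(R_{i+1})$ for $i<n$ and the rv of $\mathrm{con}(R_n)$ occurs in $\mathrm{ant}(R_1)$.

**Definition 2.6.** An *extension* of $B$ is a BKB $B'\supseteq B$ over the same rvs and values, with the old weights unchanged. $B$ is *assignment completable* if it has an assignment complete extension. $Z^*(B)$ is the maximum of $Z(B')$ over all extensions.

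The maximum exists because there are finitely many possible rule sets, each with a compact set of admissible weights. In complexity statements, input weights are rational.

## 3. Semantics and completion

We first show that $Z(B)$ controls the meaning of the weights. We then determine how far it can be raised.

### 3.1. Missing mass and conditional probabilities

Our tool is randomized forward chaining. Sampling from BKBs was studied in [10], and a similar independence of execution order is familiar from probabilistic event structures [16].

**Algorithm 3.1** (a *run* of $B$). Start with $D=\emptyset$. Call a rule *available* if it is untried, it is enabled at $D$, and its rv is unassigned in $D$. While some rule is available:

1. Select an available rule $R$. The selection may depend on the history in any way, and is called the *schedule*.
2. Let $t$ be the total weight of the previously tried rules for the same rv.
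3. Try $R$. With probability $P(R)/(1-t)$ it *succeeds*, and $\mathrm{con}(R)$ is added to $D$. Otherwise it *fails*.

By (B2), $P(R)\le1-t$. A trial that brings the tried weight to 1 cannot fail, so $t<1$ in step 3.

**Lemma 3.1.** *Under every schedule, all rules of a given inference $I$ succeed with probability $P(I)$. Hence the final context $D$ satisfies $\Pr[T\subseteq D]=m(T)$, and it is a world with probability $Z(B)$.*

**Proof.** Rules of weight 0 never succeed, so assume $P(I)>0$. Call a history *spoiled* if a rule of $I$ has failed or $D$ is inconsistent with $V(I)$. In an unspoiled history, (B1) shows that the rv of each untried $R\in I$ is still unassigned. Let $t_R$ be the weight tried so far for that rv. Put $M=0$ on spoiled histories, and otherwise
$$M=\prod_{R\in I\text{ untried}}\frac{P(R)}{1-t_R}.$$

Consider a trial of a rule $R'$ for $A$ after an unspoiled history. If $I$ has no rule for $A$, then $M$ is unchanged. Otherwise let $R$ be that rule, which is untried.

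If $R'=R$, failure spoils the history, and success divides $M$ by the probability of success. If $R'\ne R$, then (B1) and (B2) at $D\cup V(I)$ give $\mathrm{con}(R')\neq\mathrm{con}(R)$ and $t_R+P(R')+P(R)\le1$. Now success spoils the history, and failure divides $M$ by the positive probability of failure.

Thus the expectation of $M$ stays at its initial value $P(I)$. At the end of an unspoiled run no rule of $I$ is untried, since the first such rule would be available. So the final $M$ is the indicator that all of $I$ succeeded.

The successful rules form an inference whose set of consequents is $D$. It contains exactly one inference minimal for $T$ if $T\subseteq D$, and none otherwise. Summing gives the remaining statements. □

**Notation.** Put
$$e(R)=P(R)\,m(\mathrm{ant}(R))-m(V(R)),\qquad \mu_A=1-\sum_a m(\{A=a\}).$$

Thus $e(R)$ is the difference between $P(R)$ and the ratio $m(V(R))/m(\mathrm{ant}(R))$, multiplied by the mass of the antecedent. For stable BKBs it is zero, by Theorems 3.7, 3.10 and 3.12 of [13]. By Lemma 3.1, $\mu_A$ is the probability that a run leaves $A$ unassigned, so $\mu_A\le1-Z(B)$.

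**Theorem 3.2.** *In every BKB, $e(R)\ge0$ for every rule $R$, and for every rv $A$,*
$$\sum_{R\text{ for }A}e(R)\le\mu_A(1-\mu_A)\le1-Z(B).$$

**Proof.** Use a schedule that tries rules for $A$ only when no other rule is available. Let $U$ be the context at the first moment when no other rule is available. Let $w$ be the total weight of the rules for $A$ enabled at $U$.

These rules are now tried in turn. Given the history, each succeeds with probability equal to its weight. If all fail, the run ends with $D=U$. Hence $\mathbb E[w]=1-\mu_A$.

By (B1), $V(R)\subseteq D$ holds exactly when $R$ succeeds. For a rule $R$ for $A$, this gives $m(V(R))=P(R)\Pr[\mathrm{ant}(R)\subseteq U]$. Therefore
$$e(R)=P(R)\Pr[R\text{ is enabled at }D\text{ but not at }U]\ge0.$$
Such a rule can exist only if $A$ becomes assigned, which has conditional probability $w$. By (B2), all such rules together weigh at most $1-w$. So the sum is at most $\mathbb E[w(1-w)]$, which is at most $\mu_A(1-\mu_A)$ by concavity. □

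The first bound is sharp. Take the rules $\text{true}\Rightarrow A=1$, $A=1\Rightarrow C=1$ and $C=1\Rightarrow A=0$, with weights $1-t$, $1$ and $t$. Then $\mu_A=t$, and the last rule has error $t(1-t)$.

**Corollary 3.3.** *If $p$ is consistent with $B$, then for every rv $A$,*
$$\sum_{R\text{ for }A}\bigl|P(R)\,p(\mathrm{ant}(R))-p(V(R))\bigr|\le5\,(1-Z(B)).$$
*In particular, if $Z(B)=1$, then $P(R)=p(\mathrm{con}(R)\mid\mathrm{ant}(R))$ whenever $p(\mathrm{ant}(R))>0$.*

**Proof.** To a context $T$ attach the vector with entries $P(R)\mathbf 1[\mathrm{ant}(R)\subseteq T]-\mathbf 1[V(R)\subseteq T]$, indexed by the rules for $A$. Its $\ell_1$ norm is at most 2, by (B1) and (B2). Its expectation at $T=D$ has entries $e(R)$. The law of $D$ and the distribution $p$ have a common part of mass $Z(B)$, so the two expectations differ by at most $4(1-Z(B))$ in norm. Apply Theorem 3.2. □

Theorem 3.13 of [13] reaches the last conclusion under the further hypotheses of stability and assignment completeness. Together, these exclude all cycles.

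**Proposition 3.4.** *A stable, assignment complete BKB has an acyclic rv graph.*

**Proof.** Let $C=c$ occur in the antecedent of a rule $R$ for $A$, and let $c'\neq c$. Take a world containing $V(R)$ and change $C$ to $c'$. The inference for the new world contains a rule $R'\ne R$ with the same consequent. By (B1) the two antecedents conflict, and they can do so only at $C$. So $C=c'$ occurs in $\mathrm{ant}(R')$.

Hence, along any arc $C\to A$, every literal of $C$ leads by a rule to some literal of $A$. Following a cycle would give a chain that violates stability. □

### 3.2. Assignment completion

**Definition 3.1.** A rule is *pending* at a context $T$ if its antecedent is consistent with $T$ but not contained in $T$. A value $a$ of $A$ is *spare* at $T$ if no rule of $B$ with consequent $A=a$ is enabled or pending there. A *deadlock* is a context, other than a world, at which every unassigned rv has a pending rule.

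**Definition 3.2.** A *plan* is a tree of contexts with root $\emptyset$. Each inner node $T$ selects an unassigned rv $A_T$, and its children are $T\cup\{A_T=a\}$ for some of the values $a$.

Context-dependent orders of this kind, and their relation to deadlock, are known for fully specified systems in stochastic control [2,17] and in contingent Bayesian networks [9]. We use them to supply missing rules.

**Lemma 3.5.** *Suppose that at each inner node $T$ of a plan, all pending rules of $B$ for $A_T$ have weight 0. Let $w_T$ be the total weight of the enabled rules for $A_T$. At each such node, add rules $T\Rightarrow A_T=a$ for some spare values $a$, with total weight at most $1-w_T$. The result is an extension of $B$.*

**Proof.** Two nodes that select the same rv lie on no common branch, so they are inconsistent. Together with spareness, this gives (B1).

For (B2), a context $U$ contains at most one node $T$ that selects a given rv $A$. If it contains none, no new rule for $A$ is enabled. Otherwise, every old rule for $A$ enabled at $U$ is enabled or pending at $T$, so these rules weigh at most $w_T$. □

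**Theorem 3.6.** *$B$ is assignment completable if and only if it has no deadlock. A deadlock prevents assignment completion even if new rvs and values may be introduced.*

**Proof.** (⇐) Build a plan by selecting, at each context that is not a world, an unassigned rv with no pending rule. Branch on all its values. Each value either has an enabled rule or is spare. Add rules of weight 0 for the spare values, using Lemma 3.5. Every world is a leaf, and the branch leading to it gives an inference.

(⇒) Let $T$ be a deadlock, and let $B'\supseteq B$ be assignment complete. For each rv $A$ of $B$ unassigned in $T$, choose a pending rule $R_A$. Take a world containing $T$ and all the literals $\mathrm{con}(R_A)$.

In the inference for this world, let $R'$ be the first rule for one of these rvs, say $A$. Its antecedent contains only literals of $T$ and literals of new rvs. Hence $R'\neq R_A$, and their antecedents are consistent. They have the same consequent, contradicting (B1). □

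For example, the aquarium BKB in Fig. 1 of [13] is stable, and it contains the rules

- Wastes = Present ⇒ pH < 6.5,
- pH > 7.5 ∧ Ammonia = High ⇒ Fish Stress = Y,
- Fish Stress = Y ⇒ Hungry = Not,
- Hungry = Not ⇒ Wastes = None.

Leave the four rvs of the consequents unassigned, set Ammonia = High, and assign the rest arbitrarily. This is a deadlock. No further acquisition can make that BKB assignment complete.

**Theorem 3.7.** *Assignment completability is coNP-complete, even for stable BKBs over binary rvs.*

**Proof.** A deadlock can be checked in polynomial time. For hardness we adapt the ring of constraints in Theorem 3.21 of [13].

Take a 3-CNF formula with $n\ge2$ clauses. Its variables become rvs without rules. Add rvs $C_1,\dots,C_n$, indexed modulo $n$. For each assignment $\tau$ to the variables of clause $i$ that satisfies the clause, add the rule $\tau\wedge C_{i-1}=1\Rightarrow C_i=0$ with weight 1. This BKB is stable, because no consequent occurs in an antecedent.

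A satisfying assignment of the formula is a deadlock. Conversely, a deadlock assigns all variables of the formula, and so leaves some $C_i$ unassigned. The pending rule for $C_i$ shows that clause $i$ is satisfied and $C_{i-1}$ is unassigned. Going around the ring, all clauses are satisfied. □

### 3.3. Probabilistic completion

An extension can reach mass 1 in spite of a deadlock, if the new weights steer around it.

**Definition 3.3.** The *completion game* of $B$ starts at $T=\emptyset$. Each round is as follows.

1. The Engineer selects an unassigned rv $A$ whose pending rules all have weight 0. If the enabled rules for $A$ weigh less than 1 in total, she must also name a spare value.
2. Nature gives $A$ either the named value or the value of an enabled rule of positive weight.

The Engineer wins on reaching a world, and loses if she cannot move earlier.

**Theorem 3.8.** *$Z^*(B)=1$ if and only if the Engineer has a winning strategy.*

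**Proof.** (⇐) The plays of a winning strategy form a plan whose leaves are worlds. In Lemma 3.5, give each named value the weight $1-w_T$. The weights leaving each inner node then sum to 1, so the inferences at the leaves have total mass 1.

(⇒) Let $Z(B')=1$. Call $T$ *good* if $T=V(I)$ for an inference $I$ of $B'$ with $P(I)>0$. The empty context is good. Let $T$ be good and not a world.

A run of $B'$ that tries $I$ first reaches $T$ with positive probability, having tried nothing else. Suppose that for every unassigned rv, the rules of $B'$ enabled at $T$ weigh less than 1. Then with positive probability they all fail and the run ends at $T$. This contradicts Lemma 3.1.

So the enabled rules of $B'$ for some unassigned $A$ weigh exactly 1. Any pending rule $R$ for $A$ has weight 0, by (B2) at $T\cup\mathrm{ant}(R)$. The Engineer selects $A$. If the enabled old rules weigh less than 1, some enabled new rule has positive weight. Its value is spare by (B1), and she names it. Every reply of Nature leads to a good context, so she can continue until she wins. □

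The two criteria combine to answer the question of [13] when both kinds of completeness are required.

**Corollary 3.9.** *A BKB with positive weights has an extension that is both assignment complete and probabilistically complete if and only if it has no deadlock and the Engineer has a winning strategy.*

**Proof.** Necessity follows from Theorems 3.6 and 3.8. For sufficiency, build the plan of Theorem 3.6, but follow the winning strategy at the contexts it can reach. The rv it selects has no pending rule, since all weights are positive. Give the named values weight $1-w_T$, and give all other new rules weight 0. □

The remaining reductions use binary rvs and the following components.

An rv is *tabulated* on at most two parents if it has exactly one rule for each value and each parent assignment, and the two weights for each parent assignment sum to 1. By (B1), an extension cannot add a rule for a tabulated rv.

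A *gate* is a tabulated rv with weights 0 and 1. Gates express any Boolean circuit. A *coin* is a tabulated rv with all weights $1/2$. We make a gate or coin *wait for* a set of rvs by connecting them to it through gates whose values it ignores. It then comes after all of them in every inference, and in every play of the game.

A *trap* on a gate $Q$ consists of two rvs $X,Y$ and two rules of weight 1:
$$Q=1\wedge Y=1\Rightarrow X=0,\qquad Q=1\wedge X=1\Rightarrow Y=0.$$

Suppose the only cycles of the rv graph are the pairs $X,Y$ of disjoint traps. Then the BKB is stable. Indeed, a violating chain would stay within one trap, and the two rules of a trap do not chain.

**Theorem 3.10.** *Deciding whether $Z^*(B)=1$ is PSPACE-complete, even for stable BKBs over binary rvs.*

**Proof.** The game has at most one round per rv, so it can be solved in polynomial space.

For hardness, take a quantified formula $\exists x_1\forall y_1\cdots\exists x_n\forall y_n\,\varphi$ [15]. Let each $x_i$ be an rv without rules. Let $y_i$ be a coin that waits for all earlier variables of the prefix. Let a gate $Q$ compute $\neg\varphi$, and put a trap on $Q$.

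If the formula is true, the Engineer follows the prefix, selecting gates as their parents become assigned, and obtains $Q=0$. The trap rules are then neither enabled nor pending, so she can assign $X$ and $Y$.

If the formula is false, Nature chooses each $y_i$ by a refuting strategy, and $Q=0$ never arises. As long as $X$ and $Y$ are both unassigned, each then has a pending rule of weight 1. Neither can be selected first. □

A *row* is a nonempty set consisting of all rules of $B$ for one rv with one antecedent. When every row is full, sequential play also solves the approximate problem.

**Proposition 3.11.** *For BKBs in which every row has total weight 1, deciding whether $Z^*(B)\ge\theta$ for a given rational $\theta$ is PSPACE-complete.*

**Proof.** The instances of Theorem 3.10 have this form, which gives hardness.

Define $v(T)=1$ at worlds and $v(T)=0$ at deadlocks. At any other $T$, maximize the following quantity over the unassigned rvs $A$ with no pending rule. If $A$ has an enabled row, take the average of $v(T\cup\{A=a\})$ under that row. Otherwise take the maximum over $a$. This recursion uses polynomial space, and Lemma 3.5 gives $Z^*(B)\ge v(\emptyset)$.

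Now consider a run of any extension. If an old row for an unassigned $A$ is enabled or pending, then by (B2) every enabled rule for $A$ of positive weight belongs to that row. Schedule the trials of each enabled old row consecutively, as one step. Any other trial of positive weight concerns an rv with no enabled or pending old rule. Neither kind of step increases the expectation of $v(D)$. By Lemma 3.1, the extension has mass at most $v(\emptyset)$. □

### 3.4. Games with shared coins

For general BKBs we need a game with several players.

**Definition 3.4.** A *coin game* has a string $c$ of independent fair bits, $k$ players, and a Boolean circuit called the *referee*. Player $j$ sees the bits in a prescribed set $W_j$, and answers with a bit string of prescribed length. The referee reads $c$ and the answers, and accepts or rejects.

These games are a form of dependency stochastic satisfiability, whose exact threshold problem is NEXP-complete [8]. We need an inverse-polynomial gap. The overlap between the views matters here, since players with independent questions and a constant gap capture only the class AM [1].

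We obtain the gap by the standard multilinearity and self-correction methods of [3,6]. Proofs are included because each player must see only a subset of the original coins.

**Lemma 3.12.** *Let $\mathbb F$ be a finite field with $|\mathbb F|\ge20s$, and let $f:\mathbb F^s\to\mathbb F$. Let $S\subseteq\mathbb F^s$ have a complement of density at most $1/(40s)$. Suppose that on each axis-parallel line, $f$ agrees with some affine function at all points of $S$. Then a multilinear polynomial agrees with $f$ on a subset of $S$ of density at least $4/5$ in $\mathbb F^s$.*

**Proof.** Put $\eta=1/(20s)$ and $\eta_d=\eta(1-1/|\mathbb F|)^d$, so that $\eta_s\ge1/(40s)$. We prove the statement in each dimension $d\le s$, with complement density at most $\eta_d$. The case $d=0$ is immediate.

For $d\ge1$, slice by the last coordinate. The two best slices have complement density at most $\eta_d|\mathbb F|/(|\mathbb F|-1)=\eta_{d-1}$. Apply the induction hypothesis to both, and interpolate to get a multilinear $g$.

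Split $S$ into $S^+$, where $f=g$, and $S^-$, where $f\neq g$. An axis-parallel line with two points of $S^+$ has no point of $S^-$. At least $3/5$ of the lines in the last direction meet $S^+$ in both chosen slices. So $S^+$ has density at least $3/5-\eta\ge1/2$.

Choose $x$ and $y$ independently and uniformly, and turn $x$ into $y$ one coordinate at a time. If $x\in S^-$ and $y\in S^+$, then either an intermediate point lies outside $S$, or some step goes from $S^-$ to $S^+$. This has probability at most $(d-1)\eta+d/|\mathbb F|$. The density of $S^-$ is therefore at most twice this number. Hence the complement of $S^+$ has density at most $2s\eta+2s/|\mathbb F|\le1/5$. □

We use the theorem of Babai, Fortnow and Lund [3] in its oracle form. *For every language $L\in\mathrm{NEXP}$ there is a probabilistic polynomial-time oracle machine with the following property. On inputs in $L$, it accepts with probability 1 for some oracle. On other inputs, it accepts with probability at most $1/2$ for every oracle.*

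**Lemma 3.13.** *For every $L\in\mathrm{NEXP}$, one can compute from an input, in polynomial time, a coin game and a number $\gamma\le1/40$ whose reciprocal is a polynomially bounded integer. If the input is in $L$, some strategy is always accepted. Otherwise every strategy is rejected with probability at least $\gamma$.*

**Proof.** By padding, let the machine use a random string $\rho$ of fixed length and make exactly $n$ queries in $\{0,1\}^s$. Choose $\mathbb F$ of characteristic 2 with $20s\le|\mathbb F|<40s$. The coins encode $\rho$ and a uniform point $z\in\mathbb F^s$. There are $2s+1$ players.

- One sees $\rho$ and announces oracle answers $b_1,\dots,b_n\in\{0,1\}$.
- For each $l\le s$, one sees $\rho,z_1,\dots,z_{l-1}$ and announces affine functions $\lambda^1_l,\dots,\lambda^n_l:\mathbb F\to\mathbb F$.
- For each $l\le s$, one sees only the $z_i$ with $i\ne l$ and announces an affine function $\kappa_l$.

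The referee simulates the machine on $\rho$ with the answers $b_h$, obtaining queries $q^1,\dots,q^n$. It accepts if the machine accepts, all $\kappa_l(z_l)$ are equal, and for every $h$,
$$\lambda^h_1(q^h_1)=b_h,\qquad \lambda^h_l(q^h_l)=\lambda^h_{l-1}(z_{l-1})\quad(1<l\le s),\qquad \lambda^h_s(z_s)=\kappa_1(z_1).$$

For an input in $L$, let $g$ be the multilinear extension of a convincing oracle. The players give the oracle's answers, take $\kappa_l$ to be the restriction of $g$ to the line they see, and take
$$\lambda^h_l(y)=g(z_1,\dots,z_{l-1},y,q^h_{l+1},\dots,q^h_s).\tag{1}$$
All checks hold.

For an input outside $L$, fix a strategy. Put $f(z)=\kappa_1(z_1)$, and let $S$ be the set where all $\kappa_l(z_l)$ agree. Put $\gamma=1/(40s)$. If the complement of $S$ has density at least $\gamma$, we are done. Otherwise take $g$ from Lemma 3.12, and consider the oracle that answers 1 exactly where $g=1$.

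For at least half of the strings $\rho$, the machine rejects with this oracle. Fix such a $\rho$. The referee can accept only if $b_h\ne g(q^h)$ for some $h$. Fix such an $h$.

Suppose all checks hold and $f(z)=g(z)$. Then there is a first $l$ at which the announced $\lambda^h_l$ agrees at $z_l$ with the right side of (1). These two affine functions differ at $q^h_l$, and neither depends on $z_l$. Such an agreement has probability at most $1/|\mathbb F|$ for each $l$.

So, given $\rho$, acceptance has probability at most $1/5+s/|\mathbb F|\le1/4$. Overall, rejection has probability at least $3/8\ge\gamma$. □

### 3.5. Approximate completion

To extract the players' strategies from an extension, we must fix its randomness in advance. This is possible for binary rvs.

Draw an independent uniform threshold $u_A\in(0,1)$ for each rv. A rule with consequent $A=0$ is *live* if $u_A<P(R)$. A rule with consequent $A=1$ is live if $u_A>1-P(R)$. The *closure* is the least set of literals that contains the consequent of a live rule whenever it contains the antecedent. We say that these literals, and their rvs, are *derived*.

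**Lemma 3.14.** *For a BKB over binary rvs, the closure is always consistent, and it is a world with probability $Z(B)$.*

**Proof.** Derive literals one at a time. At a first conflict, live rules for $A=0$ and $A=1$ would be enabled at one context. Their weights would sum to more than 1, contradicting (B2).

The closure is therefore a world exactly when some complete inference is live, and at most one can be. The rules of an inference $I$ use distinct thresholds, so $I$ is live with probability $P(I)$. □

A new rule may mention any rv, so nothing directly stops a player from reading every coin. We deter this with a *latch* for each player. With a small probability $\delta$, it holds back the coins outside that player's view until the player has answered. Reading those coins then loses mass of order $\delta$. Honest rules lose mass only when two latches close together, which is of order $\delta^2$. Repetition amplifies the difference.

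**Theorem 3.15.** *Deciding whether $Z^*(B)\ge\theta$ for a given rational $\theta$ is NEXP-complete. For every fixed $0<\varepsilon<1/2$, it is NEXP-hard to distinguish*
$$Z^*(B)\ge1-\varepsilon\qquad\text{from}\qquad Z^*(B)\le\varepsilon,$$
*even for stable BKBs over binary rvs with at most two literals per antecedent. The hardness persists if extensions may introduce new binary rvs.*

**Proof.** *Membership.* There are at most exponentially many possible antecedent–consequent pairs. Guess a set of them that includes those of $B$ and satisfies (B1). For each rv, (B2) confines the new weights to a rational polytope with a description of exponential size.

The mass is affine in the weights of any one rv. So some optimum lies at a vertex of each polytope, and such vertices have at most exponential bit length. Guess the weights, check (B2), and sum over all worlds.

*Construction.* We may assume that $1/\varepsilon$ is an integer. Take the game of Lemma 3.13, with $k$ players, and put
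$$\delta=\frac{\varepsilon^2\gamma}{k^2},\qquad N=\frac{2}{\varepsilon\gamma\delta}.$$
Then $N$ is a polynomially bounded integer, and $k\delta\le1/2$.

Let $X_0$ be a gate without parents. For $i=1,\dots,N$, build a block with fresh rvs as follows. We omit the block index where no confusion can arise.

1. Each answer bit is an rv without rules.
2. Each player $j$ has a gate $E_j$ that waits for $X_{i-1}$ and for all answer bits of $j$.
3. Each player $j$ has a latch $G_j$. For $a=0,1$ it has the rules
$$X_{i-1}=a\Rightarrow G_j=1\quad(\text{weight }1-\delta),\qquad E_j=a\Rightarrow G_j=0\quad(\text{weight }\delta).$$
4. Each random bit $\ell$ is a coin that waits for $X_{i-1}$ and for all $G_j$ with $\ell\notin W_j$.
5. A gate $Q$ waits for $X_{i-1}$, all coins and all answer bits. It equals 1 exactly when the referee rejects.
6. A trap on $Q$ has rvs $X_i,Y_i$.

This is a BKB of polynomial size with at most two literals per antecedent. Its only rv cycles are the traps, so it is stable. By (B1), an extension adds no rules for gates, coins or latches.

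We use the thresholds of Lemma 3.14, ignoring ties of probability zero. Call $G_j$ *closed* if its threshold is below $\delta$, and *open* otherwise. Only the rules for $G_j=0$ are live in the first case, and only those for $G_j=1$ in the second. Likewise, the threshold of a coin fixes the one value that it can take.

**Claim 1.** *If some strategy is always accepted, then $Z^*(B)\ge1-\varepsilon$.*

*Proof of Claim 1.* In each block, for each player $j$ and each assignment $\tau$ to the coins in $W_j$, add rules of weight 1 from $\tau$ to the bits of the strategy's answer. Also add $Q=0\Rightarrow X_i=0$ and $Q=0\Rightarrow Y_i=0$ with weight 1. Conditions (B1) and (B2) still hold.

Suppose $X_{i-1}$ is derived, and all latches of block $i$ except possibly $G_j$ are open. The coins in $W_j$ do not wait for $G_j$, so they are derived. The answer of $j$ follows, then $E_j$, and then $G_j$ if it was closed. Now all coins and answers are derived, followed by $Q=0$ and the rest of the block.

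Thus the closure is a world unless some block has two closed latches. That has probability at most $Nk^2\delta^2/2=\varepsilon$.

**Claim 2.** *If every strategy is rejected with probability at least $\gamma$, then $Z(B')\le\varepsilon$ for every extension $B'$, even one with new binary rvs.*

*Proof of Claim 2.* We first show that $X_i$ can be derived only after $Q=0$ in block $i$. Consider the first of $X_i,Y_i$ to be derived. By symmetry let it be $X_i$, derived by a live rule $R$. Its antecedent does not mention $Y_i$, so $R$ is not the trap rule.

If $\mathrm{ant}(R)$ did not contain $Q=0$, it would be consistent with $\{Q=1,Y_i=1\}$. Then (B2) would force $P(R)=0$, and $R$ would not be live. So $Q=0$ comes first. In particular, $X_{i-1}$ and all coins and answers of the block come before $X_i$, and the referee accepts those coins and answers.

Let $\Omega_i$ be the event that $X_i$ is derived. No coin or latch of a later block can be derived before $X_i$. Hence $\Omega_i$ does not depend on their thresholds.

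Now fix all thresholds except those of the coins and latches of block $i$. The closure is then a function $D(c,J)$ of the coin values $c$ and the set $J$ of players whose latches are closed.

Let $D_j(c)$ be the closure when all latches of the block are open but the rules for $G_j$ are deleted. Then $D_j(c)\subseteq D(c,\emptyset)$. Without $G_j$, no rule for a coin outside $W_j$ ever becomes enabled. So $D_j(c)$ depends only on the bits of $c$ in $W_j$.

This defines a legal strategy for the coin game. Player $j$ gives the answer recorded in $D_j(c)$ if all its bits are present, and answers with zeros otherwise. The strategy is rejected for at least a fraction $\gamma$ of the strings $c$. Fix such a $c$.

*Case 1: some $D_j(c)$ lacks an answer bit of $j$.* Then it lacks $E_j$, so the rules for $G_j=0$ cannot enlarge it. Thus $D(c,\{j\})=D_j(c)$. This closure lacks an answer bit, and hence lacks $X_i$.

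*Case 2: each $D_j(c)$ contains the whole answer of $j$.* Then all these answers lie in the consistent set $D(c,\emptyset)$. The referee rejects them on $c$. So $D(c,\emptyset)$ lacks $Q=0$, and hence lacks $X_i$.

In both cases $\Omega_i$ fails for some $J$ with $|J|\le1$. The latches are independent of $c$, and each such $J$ has probability at least $\delta(1-\delta)^k\ge\delta/2$. So, given the fixed thresholds, $\Omega_i$ has probability at most $1-\gamma\delta/2$.

The fixed thresholds determine $\Omega_1,\dots,\Omega_{i-1}$. Lemma 3.14 therefore gives
$$Z(B')\le\Pr[\Omega_1\cap\dots\cap\Omega_N]\le\Bigl(1-\frac{\gamma\delta}{2}\Bigr)^N\le\frac{2}{N\gamma\delta}=\varepsilon.$$

The two claims and Lemma 3.13 prove the theorem. □

**Corollary 3.16.** *Fix $0<\varepsilon<1/2$. No property in NP or in coNP holds for all stable BKBs with $Z^*(B)\ge1-\varepsilon$ and fails for all stable BKBs with $Z^*(B)\le\varepsilon$.*

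**Proof.** Such a property would put NEXP inside NP or inside coNP. The second inclusion implies NP = coNP, and hence the first. The first contradicts the nondeterministic time hierarchy theorem [5]. □

### 3.6. Discussion

Assessing the present state of a BKB is far easier than predicting what it can become. A run tries each rule at most once. By Lemma 3.1, $O(\alpha^{-2}\log(1/\beta))$ runs estimate $Z(B)$ within $\alpha$ with probability at least $1-\beta$. Corollary 3.3 then bounds the error of the weights in every consistent distribution, with no test for cycles. This is an absolute bound, so it says little about a rule whose antecedent is much rarer than the missing mass.

Stability does not guarantee that a BKB can be finished. All our hard instances are stable, as is the aquarium example. Moreover, by Proposition 3.4, an engineer who wants a cyclic, assignment complete BKB must at some point give stability up.

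Our treatment of new vocabulary is partial. Theorem 3.6 allows arbitrary new rvs and values, and the hardness in Theorem 3.15 allows new binary rvs. The other completion results keep the vocabulary fixed. Lemma 3.14 relies on there being two values, and we leave open the complexity of approximate completion with new many-valued rvs.

## 4. Conclusions

For fixed variables and values, the completion question of [13] has three answers. Assignment completion is governed by deadlocks and is coNP-complete. Probabilistic completion is governed by a two-player game and is PSPACE-complete. Approximate completion can encode games among players who cannot communicate. It is NEXP-complete, and it remains NEXP-hard between the extremes $\varepsilon$ and $1-\varepsilon$.

No polynomial-time structural test can therefore recognize which stable BKBs can be nearly completed. An acquisition tool can instead monitor the missing mass, which is easy to estimate and bounds the weighted error of the rules at every stage. It can also elicit whole rows, which reduces optimal completion to sequential planning. Finding useful cyclic classes on which that planning is tractable is a natural next step.
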